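\documentclass[10pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathcal T}
\newcommand{\dK}{\mathrm d_K}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}

\begin{document}

\title[Maximal correlation and mixing of max-stable processes]
{Maximal Correlation of Max-Stable Distributions and Mixing of Brown--Resnick Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We express the maximal correlation between any two groups of coordinates of a max-stable process exactly in terms of a de Haan representer. For Brown--Resnick/H\"usler--Reiss models it equals $e^{-R/8}$, where $R$ is the squared distance between the affine hulls of the two groups of Gaussian variables. This gives a necessary and sufficient spectral condition for $\rho$-mixing of an arbitrary stationary Brown--Resnick process on $\Z$. We also locate the onset of strong mixing. If the variogram is $c\log(1+|t|)+O(1)$, then strong mixing, absolute regularity and $c\ge16$ are equivalent. In particular, for $8<c<16$ the pairwise maximal correlations are summable and the past and the distant future decouple in Kolmogorov distance, yet the process is not strongly mixing.
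\end{abstract}

\maketitle

\section{Introduction}

Let $X=(X_t)_{t\in\TT}$ be a max-stable process on a countable set, with unit Fr\'echet margins and de Haan representer $Z$, and let $A,B\subset\TT$ be disjoint. The law of $(X_A,X_B)$ and the product of the laws of $X_A$ and $X_B$ are both max-stable, and mixing coefficients measure the distance between the two. Hashorva \cite{Has} bounds Kolmogorov and Wasserstein distances between max-stable laws through their representers. Limit theory for stationary time series, however, often requires control of all events in the past $A=(-\infty,0]$ and the future $B=[n,\infty)$. The usual tools are the strong mixing coefficient $\alpha(n)$, the total variation distance $\beta(n)$ and the maximal correlation $\rho(n)$.

For Gaussian sequences, Kolmogorov and Rozanov \cite{KR} identified $\rho(n)$ and showed that $\alpha(n)\to0$ if and only if $\rho(n)\to0$. Helson and Sarason \cite{HS} found the spectral criterion for this to happen. For max-stable processes, ergodicity and mixing in the sense of ergodic theory have been characterised \cite{Sto,KS,DK}. For the stronger notions, the main result is the upper bound on $\beta$ of Dombry and Eyi-Minko \cite{DE}. It gives $\beta(n)\to0$ when
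\begin{equation}\label{eq:DEseries}
 \sum_{t\ge1}t\,\E\{Z_0\wedge Z_t\}<\infty .
\end{equation}
We are not aware of an earlier necessary condition of comparable strength, even for the Brown--Resnick model, in which $Z_t=\exp(W_t-\frac12\Var W_t)$ for a centred Gaussian process $W$.

Our first result is an identity, valid for every max-stable process:
\[
 \rho(A,B)=\sup_{f,g}\E\sqrt{f(Z_A)\,g(Z_B)} .
\]
Here $f,g\ge0$ are $1$-homogeneous, with $\E f(Z_A)=\E g(Z_B)=1$. For Brown--Resnick models we solve this variational problem and obtain
\[
 \rho(A,B)=e^{-R(A,B)/8},\qquad
 R(A,B)=\inf_{\sum a_s=\sum b_t=1}
 \Var\Bigl(\sum_{s\in A}a_sW_s-\sum_{t\in B}b_tW_t\Bigr).
\]
The bivariate Marshall--Olkin case of the first identity is due to B\"ucher and Staud \cite{BS}. Chang and Chen \cite{CC} proved an analogous reduction to the L\'evy measure for two-dimensional L\'evy processes and sum-stable vectors.

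The second result is a counterpart of the Helson--Sarason theorem. Let $W$ have stationary increments on $\Z$, and let $w$ be the density of the absolutely continuous part of their spectral measure. The Brown--Resnick process is $\rho$-mixing if and only if
\[
 \int_{-\pi}^{\pi}\frac{|q(e^{i\lambda})|^2}{w(\lambda)}\,d\lambda<\infty
 \quad\text{for some polynomial $q$ with $q(1)=1$.}
\]
Otherwise $\rho(n)=1$ for all $n$.

The third result concerns strong mixing. If the variogram $\gamma(t)=\Var(W_t-W_0)$ equals $c\log(1+|t|)+O(1)$, we prove that
\[
 \alpha(n)\to0\iff\beta(n)\to0\iff c\ge16 .
\]
Sufficiency of $c>16$ follows from \eqref{eq:DEseries}. The new assertions are the critical case, where that series diverges, and the converse. The converse holds more generally for nondecreasing variograms with $\limsup_{t\to\infty} t(\gamma(t+1)-\gamma(t))<16$. We do not decide strong mixing for arbitrary irregular variograms.

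Correlations would suggest the threshold $8$ instead of $16$, since the pairwise maximal correlations $e^{-\gamma(t)/8}$ are summable for $c>8$. The obstruction between $8$ and $16$ is nonlinear. Strong mixing prevents large values from arranging themselves in Cantor-like sets over many scales, whereas for $c<16$ a single spectral function produces such sets. The recursion that detects them is inspired by Mossel's use of diluted subtrees \cite{Mos} and by renormalisation in dependent percolation \cite{Szn}.

\subsection*{Organisation of the paper}
Section~\ref{sec:prelim} fixes notation and states the known results that we use. Section~\ref{sec:main} treats maximal correlation, $\rho$-mixing and strong mixing, in this order. Section~\ref{sec:app} applies the results to power and logarithmic variograms and compares them with the Kolmogorov distance.

\section{Preliminaries}\label{sec:prelim}

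\paragraph{\emph{Notation.}}
The set $\TT$ is countable, $A,B\subset\TT$ are nonempty and disjoint, and $x_A=(x_t)_{t\in A}$. Intervals of indices consist of integers, and $|I|$ is the cardinality of $I$. Functions are Borel measurable. The constant $C$ may change from line to line.

\subsection*{Mixing coefficients}
Put
\[
 \alpha(A,B):=\sup|\PP(E\cap E')-\PP(E)\PP(E')|,\qquad
 \rho(A,B):=\sup\Corr\bigl(F(X_A),G(X_B)\bigr).
\]
The suprema run over $E\in\sigma(X_A)$, $E'\in\sigma(X_B)$ and over nondegenerate square-integrable $F(X_A),G(X_B)$. Let $\beta(A,B)$ be the setwise total variation distance between the law of $(X_A,X_B)$ and the product of its two marginals. Then $2\alpha\le\beta$ and $4\alpha\le\rho$; see \cite{Bra}. These coefficients are invariant under strictly increasing transformations of the coordinates, so unit Fr\'echet margins entail no loss of generality.

For stationary $X$ on $\Z$, we write $\alpha(n),\beta(n),\rho(n)$ when $A=(-\infty,0]$ and $B=[n,\infty)$. Their convergence to zero is called strong mixing, absolute regularity and $\rho$-mixing, respectively.

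\subsection*{Max-stable laws and tail measures}
Let $Z_t\ge0$ and $\E Z_t=1$. By \cite{dH}, we may take $X$ to be the pointwise maximum of the atoms of a Poisson process on $[0,\infty)^\TT\setminus\{0\}$ with intensity
\[
 \mu(\cdot):=\int_0^\infty\PP(rZ\in\cdot)\,r^{-2}\,dr .
\]
For $1$-homogeneous $f\ge0$ and $u>0$,
\begin{equation}\label{eq:hom}
 \mu\{f>u\}=\mu\{f\ge u\}=\E f(Z)/u .
\end{equation}
If $\TT$ is finite and $\varphi$ is bounded, continuous and zero near the origin, then \cite[Chapter~6]{dHF}
\begin{equation}\label{eq:rv}
 \lim_{u\to\infty}u\,\E\varphi(X/u)=\int\varphi\,d\mu .
\end{equation}
For finite $\TT$ and bounded $F,G$, the Fock space identity of Last and Penrose \cite{LP} reads
\begin{equation}\label{eq:fock}
 \Cov(F(X),G(X))=\sum_{k\ge1}\frac1{k!}\langle T_kF,T_kG\rangle_{L^2(\mu^{\otimes k})},
\end{equation}
where
\[
 T_kF(z^1,\dots,z^k):=\sum_{S\subset\{1,\dots,k\}}(-1)^{k-|S|}\,
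 \E F\Bigl(X\vee\bigvee_{i\in S}z^i\Bigr).
\]
Finally, Dombry and Eyi-Minko \cite{DE} proved that
\begin{equation}\label{eq:DE}
 \beta(A,B)\le2\,\E\,\mu\bigl\{z:\ z_s\ge X_s\text{ and }z_t\ge X_t
 \text{ for some }s\in A,\ t\in B\bigr\}.
\end{equation}

\subsection*{Brown--Resnick models}
For a centred Gaussian process $W$, put
\[
 \mathcal E(W)_t:=\exp\bigl(W_t-\tfrac12\Var W_t\bigr).
\]
The max-stable process with representer $\mathcal E(W)$ is the Brown--Resnick process, and its finite-dimensional laws are the H\"usler--Reiss distributions. The variogram of $W$ is $(s,t)\mapsto\Var(W_s-W_t)$. We repeatedly change the representer by the following fact \cite{KSH}:
\begin{equation}\label{eq:root}
 \text{for $1$-homogeneous $f\ge0$, the value $\E f(\mathcal E(W))$ depends only on the variogram.}
\end{equation}
To see this, factor out $\mathcal E(W)_{t_0}$ and use it as a density. By the Cameron--Martin formula, the expectation becomes $\E f(\mathcal E(W-W_{t_0}))$.

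By a stationary Brown--Resnick process we mean the case where $\TT=\Z$ and $W$ has stationary increments. We then write $\gamma(t):=\Var(W_t-W_0)$.

\subsection*{Gaussian inequalities}
Let $G,G'$ be centred Gaussian vectors with the same finite index set. Kahane's inequality \cite{Kah} states that, if $\Cov(G_s,G_t)\ge\Cov(G'_s,G'_t)$ for all $s,t$, then
\begin{equation}\label{eq:kahane}
 \E\Bigl(\sum_t\mathcal E(G)_t\Bigr)^{\delta}\le
 \E\Bigl(\sum_t\mathcal E(G')_t\Bigr)^{\delta},\qquad0<\delta<1 .
\end{equation}
For disjoint finite sets $I,J$, define
\[
 \chi_G(I,J):=\E\Bigl\{\max_{s\in I}\mathcal E(G)_s\wedge\max_{t\in J}\mathcal E(G)_t\Bigr\}.
\]

\begin{lemma}\label{lem:gordon}
Suppose that the variogram of $G'$ is at least that of $G$ on $I\times I$ and on $J\times J$, and at most that of $G$ on $I\times J$. Then $\chi_G(I,J)\le\chi_{G'}(I,J)$.
\end{lemma}

\begin{proof}
If all coordinates of both vectors have the same variance, Gordon's inequality \cite{Gor} says that $\max_IG\wedge\max_JG$ is stochastically smaller than $\max_IG'\wedge\max_JG'$. This gives the claim.

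In general, add independent $N(0,\varepsilon)$ variables to all coordinates. Each resulting variogram matrix $\Gamma$ is strictly conditionally negative definite, so $v\mathbf1\mathbf1^\top-\Gamma/2$ is a covariance matrix for all large $v$. By \eqref{eq:root} we are back in the case of equal variances. Now let $\varepsilon\downarrow0$.
\end{proof}

Let $S_m^*$ be the maximum in generation $m\ge2$ of a binary branching random walk started at $0$, with independent $N(-4\log2,\,8\log2)$ steps. Multiplied by $-1/2$, this walk is in the boundary case. The standard tail estimate for its extreme position (see \cite{Aid}) gives
\begin{equation}\label{eq:brw}
 \PP(S_m^*>-3\log m+2x)\le C(1+x)e^{-x},\qquad x\ge0,
\end{equation}
with $C$ independent of $m$.

\section{Main results}\label{sec:main}

\subsection{Maximal correlation}

Let $\mathcal H_A$ be the set of $1$-homogeneous functions $f:[0,\infty)^A\to[0,\infty)$ that depend on finitely many coordinates and satisfy $\E f(Z_A)=1$.

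\begin{theorem}[Maximal correlation via representers]\label{thm:rho}
For every max-stable process with unit Fr\'echet margins and de Haan representer $Z$,
\begin{equation}\label{eq:rho}
 \rho(A,B)=\sup_{f\in\mathcal H_A,\ g\in\mathcal H_B}\E\sqrt{f(Z_A)\,g(Z_B)} .
\end{equation}
\end{theorem}

\begin{proof}
Both sides are the suprema of their values over finite subsets of $A$ and $B$; on the left this follows from martingale convergence. We may therefore assume that $\TT=A\cup B$ is finite.

Let $L_A\subset L^2(\mu)$ be the closed subspace of functions $\varphi(z_A)$ with $\varphi(0)=0$, and let $P_A$ be the orthogonal projection onto it. Thus $L_A$ is a copy of $L^2(\mu_A)$, where $\mu_A$ is the tail measure of $X_A$. Define $L_B$ and $P_B$ likewise, and put
\[
 r_0:=\|P_AP_B\|
 =\sup\Bigl\{\int\varphi\psi\,d\mu:\ \varphi\in L_A,\ \psi\in L_B,\ \|\varphi\|=\|\psi\|=1\Bigr\}.
\]
We show that both sides of \eqref{eq:rho} equal $r_0$.

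For unit vectors $\varphi\in L_A$ and $\psi\in L_B$, set
\[
 f(z):=\int_0^\infty\varphi(rz)^2r^{-2}\,dr,\qquad
 g(z):=\int_0^\infty\psi(rz)^2r^{-2}\,dr .
\]
After they are reset to zero on the null cones where they are infinite, these functions belong to $\mathcal H_A$ and $\mathcal H_B$. Cauchy--Schwarz in the variable $r$ gives $\int\varphi\psi\,d\mu\le\E\sqrt{f(Z_A)g(Z_B)}$.

Conversely, given $f\in\mathcal H_A$, $g\in\mathcal H_B$ and $K>1$, put $\varphi=\sqrt f\,\mathbf1_{\{1<f<K\}}$ and $\psi=\sqrt g\,\mathbf1_{\{1<g<K\}}$. Integration in $r$ gives $\|\varphi\|^2=\|\psi\|^2=\log K$ and
\[
 \int\varphi\psi\,d\mu
 =\E\Bigl\{\sqrt{f(Z_A)g(Z_B)}\,
 \Bigl(\log K-\Bigl|\log\frac{f(Z_A)}{g(Z_B)}\Bigr|\Bigr)_+\Bigr\},
\]
where the integrand is zero if $f(Z_A)g(Z_B)=0$. Divide by $\log K$ and let $K\to\infty$. It follows that the right side of \eqref{eq:rho} is $r_0$.

Next, let $\varphi$ and $\psi$ be nonzero elements of $L_A$ and $L_B$ that are continuous with compact support in $[0,\infty)^A\setminus\{0\}$ and $[0,\infty)^B\setminus\{0\}$. Such functions are dense, because $\mu_A$ and $\mu_B$ are Radon measures. By \eqref{eq:rv}, the means of $\varphi(X_A/u)$ and $\psi(X_B/u)$ are $O(1/u)$, and
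\[
 \lim_{u\to\infty}\Corr\bigl(\varphi(X_A/u),\psi(X_B/u)\bigr)
 =\frac{\int\varphi\psi\,d\mu}{\|\varphi\|\,\|\psi\|}.
\]
Hence $\rho(A,B)\ge r_0$.

Finally, let $F(X_A)$ and $G(X_B)$ be bounded. The kernel $T_kF$ depends only on $z^1_A,\dots,z^k_A$ and vanishes if one of these vectors is zero. Thus $T_kF\in L_A^{\otimes k}$, and similarly $T_kG\in L_B^{\otimes k}$. Since $\|(P_AP_B)^{\otimes k}\|=r_0^k\le r_0$, identity \eqref{eq:fock} gives
\[
 |\Cov(F(X_A),G(X_B))|\le r_0\sum_{k\ge1}\frac{\|T_kF\|\,\|T_kG\|}{k!}
 \le r_0\sqrt{\Var F(X_A)\,\Var G(X_B)} .
\]
Bounded functions are dense, so $\rho(A,B)\le r_0$.
\end{proof}

For two single coordinates there is nothing to optimise: a bivariate max-stable law has maximal correlation $\E\sqrt{Z_1Z_2}$. For lognormal representers the supremum can be computed in every dimension.

\begin{theorem}[Brown--Resnick and H\"usler--Reiss laws]\label{thm:BR}
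Let $X$ have representer $\mathcal E(W)$, where $W$ is any centred Gaussian process on $\TT$. Put
\[
 R(A,B):=\inf\Var\Bigl(\sum_{s\in A}a_sW_s-\sum_{t\in B}b_tW_t\Bigr),
\]
the infimum being over finitely supported real weights with $\sum a_s=\sum b_t=1$. Then
\[
 \rho(A,B)=e^{-R(A,B)/8}.
\]
\end{theorem}

\begin{proof}
We may again take $A$ and $B$ finite. The infimum $R=R(A,B)$ is then attained, say at $U=\sum a_sW_s$ and $V=\sum b_tW_t$. Put $D:=U-V$. By minimality, $D$ is orthogonal to all $W_s-U$, $s\in A$, and all $W_t-V$, $t\in B$. It is therefore independent of the $\sigma$-field $\mathcal G$ that these variables generate.

By \eqref{eq:root} we may use the representer $Z=\mathcal E(W-(U+V)/2)$. It satisfies
\[
 Z_A=e^{D/2}\,Y_A,\qquad Z_B=e^{-D/2}\,Y_B,
\]
where $Y$ is $\mathcal G$-measurable. Since $\E e^{\pm D/2}=e^{R/8}$, any $f\in\mathcal H_A$ and $g\in\mathcal H_B$ satisfy $\E f(Y_A)=\E g(Y_B)=e^{-R/8}$. Consequently,
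\[
 \E\sqrt{f(Z_A)g(Z_B)}=\E\sqrt{f(Y_A)g(Y_B)}\le e^{-R/8}.
\]
Now take $f$ and $g$ to be the normalised multiples of $\prod_sz_s^{a_s}$ and $\prod_tz_t^{b_t}$, set to zero outside the open orthants. Then $f(Y_A)$ and $g(Y_B)$ are constants, so equality holds. Theorem~\ref{thm:rho} completes the proof.
\end{proof}

\subsection{A spectral criterion for \texorpdfstring{$\rho$}{rho}-mixing}

Let $W$ have stationary increments $\eta_t:=W_t-W_{t-1}$, $t\in\Z$. Write
\[
 \E\{\eta_0\eta_t\}=\int_{(-\pi,\pi]}e^{it\lambda}\,\sigma(d\lambda),\qquad
 \sigma(d\lambda)=w(\lambda)\frac{d\lambda}{2\pi}+\sigma_{\mathrm s}(d\lambda),
\]
with $\sigma_{\mathrm s}$ singular. We use the conventions $1/0=\infty$ and $1/\infty=0$.

\begin{theorem}[Characterisation of $\rho$-mixing]\label{thm:HS}
Every stationary Brown--Resnick process on $\Z$ satisfies $\rho(n)=e^{-R_n/8}$, where
\begin{equation}\label{eq:Rn}
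 \frac1{R_n}=\inf\Bigl\{\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|q(e^{i\lambda})|^2}{w(\lambda)}\,d\lambda:\
 q\text{ a polynomial},\ \deg q<n,\ q(1)=1\Bigr\}.
\end{equation}
If this integral is finite for some polynomial $q$ with $q(1)=1$, then $\rho(n)\to0$. Otherwise $\rho(n)=1$ for all $n\ge1$.
\end{theorem}

\begin{proof}
Subtracting an affine combination of $(W_s)_{s\le0}$ from one of $(W_t)_{t\ge n}$ produces exactly the variables $\eta_1+\dots+\eta_n+\zeta$, with $\zeta$ in the linear span of $\{\eta_j:j\notin[1,n]\}$. By Theorem~\ref{thm:BR}, $\rho(n)=e^{-R_n/8}$, where $R_n$ is the squared distance in $L^2(\sigma)$ from $e_n:=\sum_{j=1}^ne^{ij\lambda}$ to the span of $\{e^{ij\lambda}:j\notin[1,n]\}$.

We compute this distance by the classical duality of linear interpolation \cite{Roz}. A function $\psi\in L^2(\sigma)$ is orthogonal to that span if and only if the Fourier coefficients of the measure $\psi\sigma$ vanish outside $[1,n]$. This means that
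\[
 \psi(\lambda)\,\sigma(d\lambda)=e^{i\lambda}q(e^{i\lambda})\frac{d\lambda}{2\pi}
\]
for a polynomial $q$ of degree less than $n$. In that case $\psi=0$ holds $\sigma_{\mathrm s}$-almost everywhere, and
\[
 \|\psi\|^2=\frac1{2\pi}\int_{-\pi}^\pi\frac{|q(e^{i\lambda})|^2}{w(\lambda)}\,d\lambda,
 \qquad\langle\psi,e_n\rangle=q(1).
\]
Every $q$ of degree less than $n$ with a finite integral arises in this way. Now $R_n$ is the supremum of $|\langle\psi,e_n\rangle|^2$ over such $\psi$ with $\|\psi\|\le1$, which proves \eqref{eq:Rn}.

Suppose that the integral is finite for some $q$ with $q(1)=1$. Multiply $q(z)$ by $m^{-1}\sum_{j=0}^{m-1}z^j$. This factor equals $1$ at $z=1$, is bounded by $1$ on the unit circle, and tends to zero at every other point of the circle. Dominated convergence gives $R_n\to\infty$. If there is no such $q$, then $R_n=0$ for all $n$.
\end{proof}

\subsection{A necessary condition for strong mixing}

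Fix an integer $N\ge3$. For $x\in[0,\infty)^N$, put
\[
 \Phi(x):=\max\Bigl\{\max_{|i-j|\ge2}(x_i\wedge x_j),\ \frac1{8N}\max_ix_i\Bigr\}.
\]
Define $M_h:[0,\infty)^{N^h}\to[0,\infty)$ recursively, starting from $M_0(x)=x$. To compute $M_{h+1}$, split the argument into $N$ consecutive blocks of length $N^h$, apply $M_h$ to each block, and apply $\Phi$ to the results. Each $M_h$ is nondecreasing and $1$-homogeneous. For a sequence $x$ indexed by $\Z$, write $M_h(x):=M_h(x_1,\dots,x_{N^h})$.

\begin{theorem}[Multiscale necessary condition]\label{thm:nec}
Let $X$ be a stationary max-stable process on $\Z$ with unit Fr\'echet margins and representer $Z$. If $X$ is strongly mixing, then $\lim_{h\to\infty}\E M_h(Z)=0$ for every $N\ge3$.
\end{theorem}

\begin{proof}
Put $p_h(u):=\PP(M_h(X)>u)$. The process $8NX$ has the law of the maximum of $8N$ independent copies of $X$. By monotonicity of $M_h$,
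\[
 1-p_h(u)\le\bigl(1-p_h(8Nu)\bigr)^{8N}.
\]
Hence $8Np_h(8Nu)\le-\log(1-p_h(u))\le2p_h(u)$ whenever $p_h(u)\le1/2$.

Nonadjacent blocks of length $N^h$ are more than $N^h$ apart. A union bound therefore gives
\[
 p_{h+1}(u)\le N^2\bigl(p_h(u)^2+\alpha(N^h)\bigr)+Np_h(8Nu).
\]
With $\varepsilon:=1/(4N^2)$, it follows that
\[
 p_h(u)\le\varepsilon\quad\Longrightarrow\quad
 p_{h+1}(u)\le\tfrac12p_h(u)+N^2\alpha(N^h).
\]
Choose $h_0$ with $N^2\alpha(N^{h_0})\le\varepsilon/2$, and then $u$ with $p_{h_0}(u)\le\varepsilon$. By induction $p_h(u)\le\varepsilon$ for all $h\ge h_0$, and the same recursion then gives $p_h(u)\to0$.

Finally, $X$ dominates every atom of its Poisson process. By \eqref{eq:hom},
\[
 1-p_h(u)\le\exp(-\mu\{M_h>u\})=\exp(-\E M_h(Z)/u),
\]
which proves the claim.
\end{proof}

To apply the theorem we need a lower bound for $M_h$. Let $\mathcal J_h$ be the collection of blocks of lengths $N,N^2,\dots,N^h$ that occur in the recursion on $[1,N^h]$. Write $I\prec J$ if $I$ is one of the $N$ consecutive equal parts of $J$.

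\begin{lemma}\label{lem:lin}
Let $n=N^h$ and $z\in(0,\infty)^n$. Let $\nu$ be a measure on $[1,n]$ with positive weights $\nu_t$. Then
\[
 \nu([1,n])\log M_h(z)\ge\sum_{t=1}^n\nu_t\log z_t
 -3\log(8N)\sum_{J\in\mathcal J_h}\max_{I\prec J}\nu(I).
\]
\end{lemma}

\begin{proof}
Let $x_j$ be a largest coordinate of $x\in(0,\infty)^N$. Then $x_i\le\Phi(x)$ if $|i-j|\ge2$, and $x_i\le8N\Phi(x)$ for the at most three remaining indices. For positive weights $a_i$, this gives
\[
 \Bigl(\sum_ia_i\Bigr)\log\Phi(x)\ge\sum_ia_i\log x_i-3\log(8N)\max_ia_i .
\]
Apply this in each $J\in\mathcal J_h$ with the weights $\nu(I)$, $I\prec J$, and add the inequalities. The terms belonging to intermediate blocks cancel.
\end{proof}

\subsection{The threshold for strong mixing and absolute regularity}

\begin{theorem}[Sharp threshold]\label{thm:16}
Let $X$ be a stationary Brown--Resnick process on $\Z$ with variogram $\gamma$.
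\begin{enumerate}[{\upshape(i)}]
\item Suppose that, for some $0\le c<16$ and $C_0<\infty$,
\begin{equation}\label{eq:reg}
 -C_0\le\gamma(t)-\gamma(s)\le c\log(t/s)+C_0,\qquad1\le s\le t .
\end{equation}
Then $X$ is not strongly mixing.
\item Suppose that $\gamma(t)=c\log(1+|t|)+O(1)$ for some $c\ge0$. Then
\[
 \alpha(n)\to0\iff\beta(n)\to0\iff c\ge16 .
\]
\end{enumerate}
\end{theorem}

We first prove two lemmas. The first is a moment estimate of a type familiar from Gaussian multiplicative chaos \cite{Kah}. Under \eqref{eq:reg} with $c<16$, we can fix $\theta>1/2$ and $\delta\in(0,1)$ such that
\[
 \kappa:=\delta\Bigl(1-\frac{(1+\delta)\theta^2c}4\Bigr)>0 .
\]
For a finite interval $J$ and $I\subset J$, put
\[
 G^J_t:=W_t-\frac1{|J|}\sum_{s\in J}W_s,\qquad
 \nu^J(I):=\frac1{|J|}\sum_{t\in I}\mathcal E(\theta G^J)_t .
\]

\begin{lemma}\label{lem:gmc}
Under \eqref{eq:reg} with $c<16$, uniformly over intervals $I\subset J$ and $s,t\in J$,
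\begin{align}
 \Cov(G^J_s,G^J_t)&=\tfrac12\bigl(\gamma(|J|)-\gamma(|s-t|\vee1)\bigr)+O(1),\label{eq:cov}\\
 \E\{\nu^J(I)^{1+\delta}\}&\le C\,(|I|/|J|)^{1+\kappa}.\label{eq:mom}
\end{align}
\end{lemma}

\begin{proof}
Write $n=|J|$, $G=G^J$ and $\bar\gamma_s=n^{-1}\sum_{u\in J}\gamma(s-u)$. The average of $\log(n/(|s-u|\vee1))$ over $u\in J$ is at most $3$. Hence \eqref{eq:reg} gives $\bar\gamma_s=\gamma(n)+O(1)$. Now \eqref{eq:cov} follows from
\[
 2\Cov(G_s,G_t)=\bar\gamma_s+\bar\gamma_t-\frac1n\sum_{u\in J}\bar\gamma_u-\gamma(s-t).
\]

Put $Y=\mathcal E(\theta G)$. By the Cameron--Martin formula,
\begin{equation}\label{eq:CM}
 \E\{\nu^J(I)^{1+\delta}\}=\frac1n\sum_{t\in I}
 \E\Bigl(\frac1n\sum_{s\in I}e^{\theta^2\Cov(G_s,G_t)}Y_s\Bigr)^\delta .
\end{equation}
Fix $t\in I$. For $r=1,2,4,\dots$ with $r\le|I|$, let
\[
 D_r:=\{s\in I:\ r\le|s-t|\vee1<2r\},\qquad v_r:=\tfrac12(\gamma(n)-\gamma(r))_+ .
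\]
The sets $D_r$ partition $I$, and $|D_r|\le4r$. By \eqref{eq:reg} and \eqref{eq:cov}, for $s,s'\in D_r$,
\[
 \Cov(G_s,G_t)\le v_r+C,\qquad\Cov(G_s,G_{s'})\ge v_r-C,\qquad
 v_r\le\frac c2\log\frac nr+C .
\]
Let $\xi$ be an independent standard normal variable. Apply \eqref{eq:kahane} on $D_r$ to $\theta(G+\sqrt C\,\xi)$ and the constant vector $\theta\sqrt{v_r}\,\xi$. This yields
\[
 \E\Bigl(\sum_{s\in D_r}Y_s\Bigr)^\delta\le Cr^\delta e^{-\delta(1-\delta)\theta^2v_r/2}.
\]
Since $x\mapsto x^\delta$ is subadditive, the expectation on the right of \eqref{eq:CM} is at most
\[
 C\sum_r\Bigl(\frac rn\Bigr)^\delta e^{\delta(1+\delta)\theta^2v_r/2}
 \le C\sum_r\Bigl(\frac rn\Bigr)^\kappa\le C\Bigl(\frac{|I|}n\Bigr)^\kappa .
\]
Summing over $t\in I$ proves \eqref{eq:mom}.
\end{proof}

The second lemma treats the critical value.

\begin{lemma}\label{lem:crit}
Suppose that $|\gamma(t)-16\log(1+|t|)|\le C_0$ for all $t$. Let $k\ge2$, and let $I,J$ be intervals of length at most $2^{k+1}$ at distance at least $2^k$. Then
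\[
 \chi_W(I,J)\le Ck^{-3/2}\log^3k ,
\]
where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Fix an integer $j\ge1$ with $16j\log2\ge C_0$. Since $\chi_W(I,J)\le|I|$, we may assume that $k\ge2j+2$. The function $\chi_W$ is subadditive in each argument. After splitting $I$ and $J$ into a bounded number of intervals, we may also assume that $|I|,|J|\le2^{k-2j}$.

Put $m=k-j$. Take a binary branching random walk with $m$ generations and $N(0,8\log2)$ steps, and number its leaves $0,\dots,2^m-1$ from left to right. For $s\in I$, let $G'_s$ be the position of the leaf $2^j(s-\min I)$. Define $G'$ on $J$ in the same way from an independent copy.

The leaves assigned to distinct points $s,s'$ of the same interval have their last common ancestor at least $j+\log_2(1+|s-s'|)$ generations back. Hence
\[
 \Var(G'_s-G'_{s'})\ge16j\log2+16\log(1+|s-s'|)\ge\gamma(s-s').
\]
For $s\in I$ and $t\in J$, on the other hand,
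\[
 \Var(G'_s-G'_t)=16m\log2\le16k\log2-C_0\le\gamma(s-t).
\]
By Lemma~\ref{lem:gordon} and the independence of the two walks,
\[
 \chi_W(I,J)\le\chi_{G'}(I,J)\le\int_{-\infty}^\infty e^y\,\PP(S_m^*>y)^2\,dy .
\]

The range $y\le-3\log m$ contributes at most $m^{-3}$. On $[-3\log m,\sqrt m\log m]$, estimate \eqref{eq:brw} bounds the integrand by $Cm^{-3}(1+y+3\log m)^2$. This range therefore contributes at most $Cm^{-3/2}\log^3m$. For $y\ge0$, a union bound over the leaves gives
\[
 \PP(S_m^*>y)\le2^m\exp\Bigl(-\frac{(y+4m\log2)^2}{16m\log2}\Bigr)
 =\exp\Bigl(-\frac y2-\frac{y^2}{16m\log2}\Bigr).
\]
Thus the contribution of $y>\sqrt m\log m$ decays faster than any power of $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:16}]
(i) Put $a:=\limsup_{t\to\infty}\gamma(t)/\log t$, and suppose first that $a>0$. Let $n=N^h$, $G=G^{[1,n]}$, $\nu=\nu^{[1,n]}$ and $S=\nu([1,n])$. By \eqref{eq:root}, we may compute $\E M_h(Z)$ with $Z=\mathcal E(G)$. We take expectations in Lemma~\ref{lem:lin} and estimate its three terms. The constants below depend on neither $N$ nor $h$.

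First, $\E S=1$. Jensen's inequality under the probability measure $S\,d\PP$, followed by \eqref{eq:mom}, gives
\[
 \E\{S\log M_h(Z)\}\le\log\E M_h(Z)+\E\{S\log S\}\le\log\E M_h(Z)+C .
\]
Second, by the Cameron--Martin formula and \eqref{eq:cov},
\[
 \E\sum_{t=1}^n\nu_t\log Z_t=\Bigl(\theta-\frac12\Bigr)\frac1n\sum_{t=1}^n\Var G_t
 \ge\frac{2\theta-1}4\,\gamma(n)-C .
\]
Third, for $J\in\mathcal J_h$, the variable $\max_{I\prec J}\nu(I)$ is a $1$-homogeneous function of $\mathcal E(\theta G)$. By \eqref{eq:root} we may replace $G$ by $G^J$ in its expectation. Then \eqref{eq:mom} gives
\[
 \E\max_{I\prec J}\nu(I)=\frac{|J|}n\,\E\max_{I\prec J}\nu^J(I)
 \le\frac{|J|}n\Bigl(\sum_{I\prec J}\E\{\nu^J(I)^{1+\delta}\}\Bigr)^{1/(1+\delta)}
 \le C\,\frac{|J|}n\,N^{-\kappa/2}.
\]
Since $\sum_{J\in\mathcal J_h}|J|=hn$, we conclude that
\[
 \log\E M_h(Z)\ge\frac{2\theta-1}4\,\gamma(N^h)-ChN^{-\kappa/2}\log(8N)-C .
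\]
The left inequality in \eqref{eq:reg} implies $\limsup_{h\to\infty}\gamma(N^h)/h\ge a\log N$. For a sufficiently large fixed $N$, the sequence $\E M_h(Z)$ is therefore unbounded. By Theorem~\ref{thm:nec}, $X$ is not strongly mixing.

Now suppose that $a=0$. Take $Z=\mathcal E(W-W_0)$ and put $\ell_n:=\E\max_{1\le t\le n}Z_t$. Since $\E Z_t^4=e^{6\gamma(t)}$,
\[
 1\le\ell_n\le\Bigl(\sum_{t=1}^ne^{6\gamma(t)}\Bigr)^{1/4}=n^{1/4+o(1)} .
\]
Keeping only the first and last thirds of $[1,3n]$, we also have
\[
 e^{-\ell_{3n}/\ell_n}=\PP\Bigl(\max_{1\le t\le3n}X_t\le\ell_n\Bigr)\le e^{-2}+\alpha(n).
\]
Strong mixing would thus force $\ell_{3n}\ge\sqrt3\,\ell_n$ for all large $n$, contradicting the upper bound.

(ii) If $c<16$, part (i) applies. Since $2\alpha\le\beta$, it remains to show that $\beta(n)\to0$ when $c\ge16$. By \eqref{eq:hom} and $\E\sqrt{Z_sZ_t}=e^{-\gamma(t-s)/8}$,
\begin{equation}\label{eq:pair}
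 \mu\{z:\ z_s\ge X_s,\ z_t\ge X_t\}\le\frac{e^{-\gamma(t-s)/8}}{X_s\wedge X_t}.
\end{equation}
Each $1/X_t$ is standard exponential. As in \cite{DE}, inequality \eqref{eq:DE} therefore gives, for any variogram,
\begin{equation}\label{eq:betasum}
 \beta(n)\le4\sum_{t\ge n}t\,e^{-\gamma(t)/8}.
\end{equation}
This settles $c>16$.

Let $c=16$ and $n\ge4$. Each pair $(s,t)$ with $s\le0$ and $t\ge n$ lies, for some $k\ge\lfloor\log_2n\rfloor$, in one of the rectangles
\[
 (-2^{k+1},0]\times[2^k,2^{k+1}),\qquad(-2^{k+1},-2^k]\times[0,2^{k+1}).
\]
We bound the contribution of such a rectangle $I\times J$ to the expectation in \eqref{eq:DE}. By \eqref{eq:hom}, the pairs with $X_s\wedge X_t\ge k^{-1/4}$ together contribute at most
\[
 \mu\Bigl\{z:\ \max_Iz\wedge\max_Jz\ge k^{-1/4}\Bigr\}=k^{1/4}\chi_W(I,J).
\]
For the other pairs we use \eqref{eq:pair}. The rectangle has at most $4^{k+1}$ points, and $e^{-\gamma(t-s)/8}\le C4^{-k}$ on it. These pairs thus contribute at most
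\[
 C\,\E\bigl\{X_0^{-1}\mathbf1_{\{X_0<k^{-1/4}\}}\bigr\}=C(1+k^{1/4})e^{-k^{1/4}} .
\]
Lemma~\ref{lem:crit} now gives
\[
 \beta(n)\le C\sum_{k\ge\lfloor\log_2n\rfloor}k^{-5/4}\log^3k\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{remark}[Variograms with a logarithmic slope]
Suppose that $\gamma$ is nondecreasing on $[0,\infty)$. If $\limsup_{t\to\infty}t(\gamma(t+1)-\gamma(t))<16$, then \eqref{eq:reg} holds with some $c<16$, and $X$ is not strongly mixing. If the corresponding lower limit exceeds $16$, then $X$ is absolutely regular by \eqref{eq:betasum}. Both properties are thus decided whenever the limit exists in $[0,\infty]$ and differs from $16$.
\end{remark}

\section{Applications}\label{sec:app}

Throughout this section, $X$ is a stationary Brown--Resnick process on $\Z$.

\subsection{Power variograms}

Let $\gamma(t)=|t|^{2H}$ with $0<H<1$. The increments form a fractional Gaussian noise, so $w(\lambda)$ is comparable to $|\lambda|^{1-2H}$ on $[-\pi,\pi]$. In \eqref{eq:Rn}, take $q(z)=(m^{-1}\sum_{j=0}^{m-1}z^j)^2$ with $m=\lceil n/2\rceil$. Then
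\[
 \frac1{R_n}\le C\int_0^\pi\min\{1,(m\lambda)^{-4}\}\,\lambda^{2H-1}\,d\lambda\le Cn^{-2H}.
\]
Also $R_n\le\gamma(n)$ by the definition of $R(A,B)$. Hence, for some $c_H>0$,
\[
 e^{-n^{2H}/8}\le\rho(n)\le e^{-c_Hn^{2H}},\qquad n\ge1 .
\]
For $H=1/2$ the increments are independent, and $\rho(n)=e^{-n/8}$ exactly.

The endpoint $H=1$, which is Smith's storm model, behaves differently. There $w=0$, so $\rho(n)=1$ for all $n$, although $\beta(n)$ decays faster than exponentially by \eqref{eq:betasum}.

\subsection{Logarithmic variograms and the Kolmogorov distance}

We first show that $\rho(n)=1$ for all $n$ whenever $\gamma(t)=O(\log^2t)$. Indeed, if $\rho(n)<1$ for some $n$, Theorem~\ref{thm:HS} makes $1/w$ integrable near zero. For $2\pi/n\le\lambda\le\pi$, the average of $|1-e^{it\lambda}|^2$ over $1\le t\le n$ is at least $1$. For small $\varepsilon>0$ and $n>2\pi/\varepsilon$, Cauchy--Schwarz therefore gives
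\[
 \frac1n\sum_{t=1}^n\gamma(t)\ge\frac1{2\pi}\int_{2\pi/n}^\varepsilon\frac{w(\lambda)}{\lambda^2}\,d\lambda
 \ge\frac{\log^2(\varepsilon n/2\pi)}{2\pi\int_0^\varepsilon d\lambda/w(\lambda)} .
\]
As $\varepsilon$ is arbitrary, the left side divided by $\log^2n$ tends to infinity.

Next, let $\dK(n)$ be the supremum, over finite $A\subset(-\infty,0]$ and $B\subset[n,\infty)$, of the Kolmogorov distance between the law of $(X_A,X_B)$ and the product of its two marginals. Assume that $\Lambda:=\sum_{t\in\Z}e^{-\gamma(t)/8}<\infty$. The two laws have stable tail dependence functions $\ell(x)=\E\max_tx_tZ_t$ and $\ell(x_A)+\ell(x_B)$. Their difference satisfies
\[
 0\le\ell(x_A)+\ell(x_B)-\ell(x)\le\sum_{s\in A,\,t\in B}\sqrt{x_sx_t}\,e^{-\gamma(t-s)/8}
 \le\|x\|_1\sum_{t\ge n}e^{-\gamma(t)/8}.
\]
Moreover, $\sum_tx_tZ_t\le\max_t\sqrt{x_tZ_t}\,\sum_t\sqrt{x_tZ_t}$, so Cauchy--Schwarz gives
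\[
 \|x\|_1^2\le\ell(x)\,\E\Bigl(\sum_t\sqrt{x_tZ_t}\Bigr)^2\le\Lambda\,\ell(x)\,\|x\|_1 .
\]
By \cite[Section~3.1]{Has}, the Kolmogorov distance between two max-stable laws with unit Fr\'echet margins and stable tail dependence functions $\ell_1,\ell_2$ is at most $e^{-1}\sup|\ell_1-\ell_2|/(\ell_1\wedge\ell_2)$. Consequently,
\[
 \dK(n)\le\frac\Lambda e\sum_{t\ge n}e^{-\gamma(t)/8}\longrightarrow0 .
\]

For $\gamma(t)=c\log(1+|t|)+O(1)$, the distances therefore separate as follows. If $8<c<16$, then $\dK(n)=O(n^{1-c/8})$, while $\alpha(n)$ stays bounded away from zero. If $c\ge16$, then $\alpha(n)$ and $\beta(n)$ tend to zero. For every $c$, the maximal correlation $\rho(n)$ equals $1$ for all $n$.

\end{document}
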